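\documentclass[draftclsnofoot,onecolumn]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage{cite}

\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}

\newcommand{\Cin}{\mathbf{C}_\mathrm{in}}
\newcommand{\Cout}{\mathbf{C}_\mathrm{out}}
\newcommand{\Cavg}{\mathscr{C}_\mathrm{avg}}
\newcommand{\Cmax}{\mathscr{C}_\mathrm{max}}
\newcommand{\Z}{\mathbb{Z}}

\begin{document}

\title{Can a Cyclic Shift Explain\\ the Reliability Benefit of a Cooperation Facilitator?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A cooperation facilitator is a node that exchanges rate-limited information
with the encoders of a multiple access channel before they transmit.
Noorzad, Effros, and Langberg proved that for a memoryless two-user channel,
the maximal- and average-error capacity regions coincide if the facilitator's
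input links can carry both messages and its output links have positive capacity.
This paper gives a short proof of that theorem in its full generality.
An average-error code is used several times in a row, and each encoder adds
one cyclic shift, chosen by the facilitator, to all of its messages.
An averaging identity supplies good shifts for every message pair, and the
decoder reads the shifts from a reference block. Under the same assumption on
the input links, the argument shows that a single output link of positive
capacity is enough.
\end{abstract}

\section{Introduction} \label{sec:intro}

A point-to-point code with small {\em average error probability} becomes a code
with small {\em maximal error probability} when the worse half of its messages
is discarded. For the multiple access channel (MAC) this step fails, because the
good message pairs need not contain a large product set. Dueck \cite{Dueck}
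shows that the two error criteria can in fact lead to different capacity regions.

In \cite{NEL}, Noorzad, Effros, and Langberg show that very little cooperation
closes this gap. They attach to the MAC a cooperation facilitator (CF), which
talks to each encoder over noiseless links before the channel is used. Their
main result \cite[Theorem 3]{NEL} says that if the links into the CF can carry both
messages, then the two capacity regions are equal for all positive capacities
of the links out of the CF.

The proof in \cite{NEL}, which is the only one we know of, has two stages.
The first adapts Willems' argument for the broadcast channel \cite{Willems}.
It rounds the matrix of error probabilities to a $(0,1)$-matrix, and uses random
permutations and a counting estimate to place a good entry in each of
exponentially many small submatrices. The resulting code needs slightly larger
output links. The second stage removes this excess by showing that the support
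function of the capacity region is concave, hence continuous, in the link
capacities, and that it determines the region.

Here we prove the same result, Theorem \ref{thm:main} below, without either
stage. We use an average-error code on $T+1$ consecutive blocks and let each
encoder add the \emph{same} cyclic shift to its message in every block. Whatever
the messages are, the sum of the $T+1$ block error probabilities, averaged over
the shifts, is exactly $T+1$ times the average error of the code. The CF picks
shifts that do at least this well. Each shift is only as long as the message of
one block, so its cost in rate vanishes as $T$ grows. Apart from this identity,
the proof uses only Fano's converse and a union bound over $T+1$ events.

Two further results come from the same construction. Proposition \ref{prop:one}
shows that in the setting of Theorem \ref{thm:main}, one of the two output links
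may have capacity zero. Theorem \ref{thm:rel} recovers \cite[Theorem 1]{NEL},
which obtains error criteria between average and maximal error by enlarging the
CF links. Neither is needed for Theorem \ref{thm:main}.

Several ingredients of the construction are old. It is folklore that a random
relabeling of the messages, known to the decoder, turns average error into
maximal error. In \cite{Ahlswede}, Ahlswede makes such randomness cheap by sampling a
small family of codes and announcing the chosen member in a short prefix.
In \cite{Cai}, Cai shows that a MAC in which one encoder holds a random key of
negligible rate achieves its average-error region under maximal error. Our
reference block plays the role of Ahlswede's prefix, but we need no sampling
step, since our key is made short by reusing it. Subtracting a reference symbol
is familiar from differential modulation, and sending the best of several
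scrambled versions of the data is the idea of selected mapping \cite{Bauml}.

Within the CF model, the closest idea appears in \cite{SingleBit}. There, Langberg
and Effros let the CF choose between a codeword for Dueck's channel and a toggled
copy of it; one of the two is good by averaging, and an extra link reports the
choice to the decoder. In \cite{NLE}, Noorzad, Langberg, and Effros show that a
constant number of bits from the CF to the encoders increases the maximal-error
sum-capacity of Dueck's channel. Both of these constructions are specific to
that channel, and neither yields the equality of the two regions.

Section \ref{sec:model} recalls the model, Section \ref{sec:results} states the
results, and Section \ref{sec:proofs} proves them.

\section{Model} \label{sec:model}

We work in the model of \cite{NEL}. The MAC
$(\mathcal{X}_1\times\mathcal{X}_2,p(y|x_1,x_2),\mathcal{Y})$ is memoryless and
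has no feedback. Its alphabets may be finite, countably infinite, or the real
line; in the last case $p(y|x_1,x_2)$ is a density. Logarithms are in base 2,
$\Z_M$ denotes the integers modulo $M$, and $i$ always ranges over $\{1,2\}$.
A $(\Cin,\Cout)$-CF has a link of capacity $C_\mathrm{in}^i$ from encoder $i$ and
a link of capacity $C_\mathrm{out}^i$ to encoder $i$.

In an $(n,M_1,M_2,J)$-code, encoder $i$ holds a message $m_i$ from a set of size
$M_i$. In round $j=1,\dots,J$, it sends $u_{ij}$ to the CF and gets back $v_{ij}$,
where
\begin{equation*}
  u_{ij}=\varphi_{ij}(m_i,v_i^{j-1})\in\mathcal{U}_{ij},\qquad
  v_{ij}=\psi_{ij}(u_1^j,u_2^j)\in\mathcal{V}_{ij},
\end{equation*}
and a superscript $j$ denotes the first $j$ terms of a sequence. The alphabets
must satisfy
\begin{equation*}
  \sum_{j=1}^J\log|\mathcal{U}_{ij}|\leq nC_\mathrm{in}^i,\qquad
  \sum_{j=1}^J\log|\mathcal{V}_{ij}|\leq nC_\mathrm{out}^i.
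\end{equation*}
We call $v_i^J$ the \emph{reply} to encoder $i$. It is a function of
$(m_1,m_2)$. Encoder $i$ then transmits a codeword
$f_i(m_i,v_i^J)\in\mathcal{X}_i^n$, and the decoder estimates $(m_1,m_2)$ from
$Y^n$. All of these maps are deterministic.

Let $\lambda_n(m_1,m_2)$ be the probability that the estimate is wrong when
$(m_1,m_2)$ is sent. The average and maximal error of the code are the mean and
the maximum of $\lambda_n$ over all message pairs. Under either criterion,
$(R_1,R_2)\in\mathbb{R}^2_{\geq 0}$ is \emph{achievable} with $J$ rounds if there is a sequence of
$(n,M_1,M_2,J)$-codes, one for each large $n$, whose error tends to zero and
for which
\begin{equation*}
  \liminf_{n\to\infty}\frac{1}{n}\log M_i\geq R_i.
\end{equation*}
The closures of the sets of achievable pairs are denoted by
$\Cavg^J(\Cin,\Cout)$ and $\Cmax^J(\Cin,\Cout)$. The capacity regions
$\Cavg(\Cin,\Cout)$ and $\Cmax(\Cin,\Cout)$ are the closures of their unions over $J$.

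One more criterion from \cite{NEL} appears in Theorem \ref{thm:rel} only.
For $r_1,r_2\geq 0$, let
\begin{equation} \label{eq:groups}
  K_i=\min\big\{\lfloor 2^{nr_i}\rfloor,M_i\big\},\qquad L_i=\lfloor M_i/K_i\rfloor,
\end{equation}
and choose $K_i$ disjoint groups of $L_i$ messages of encoder $i$. For each pair
of groups, one from each encoder, compute the mean of $\lambda_n$ over their
product. The \emph{$(r_1,r_2)$-error} is the largest of these means, minimized over the
choice of groups. Its $J$-round capacity region is defined as above.\footnote{In
\cite{NEL}, rates are measured by $\frac{1}{n}\log K_iL_i$. This gives the same
region, since $M_i/2\leq K_iL_i\leq M_i$.}

\section{Results} \label{sec:results}

Subsection \ref{subsec:AvgMax} states the main theorem, Subsection
\ref{subsec:negligible} treats vanishing output links, and Subsection
\ref{subsec:rel} treats the $(r_1,r_2)$-error.

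\subsection{The Average- and Maximal-Error Capacity Regions} \label{subsec:AvgMax}

Define
\begin{equation*}
  I^*=\sup_{p(x_1,x_2)}I(X_1,X_2;Y).
\end{equation*}

\begin{thm}[Noorzad, Effros, and Langberg {\cite[Theorem 3]{NEL}}] \label{thm:main}
Consider a memoryless MAC, and suppose that
$\Cin^*=(C_\mathrm{in}^{*1},C_\mathrm{in}^{*2})\in\mathbb{R}^2_{>0}$ satisfies
$\min\{C_\mathrm{in}^{*1},C_\mathrm{in}^{*2}\}>I^*$. If $\Cout\in\mathbb{R}^2_{>0}$, then
\begin{equation*}
  \Cmax(\Cin^*,\Cout)=\Cavg(\Cin^*,\Cout).
\end{equation*}
\end{thm}

The proof is in Subsection \ref{subsec:proofMain}. In outline, the message of
encoder $i$ is a string $(w_{i1},\dots,w_{iT})$ of messages of an average-error
code. The CF learns both strings and returns a shift $a_i$. Encoder $i$ then
uses the code $T+1$ times to send
\begin{equation*}
  a_i,\quad w_{i1}+a_i,\quad w_{i2}+a_i,\quad\dots,\quad w_{iT}+a_i,
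\end{equation*}
and the decoder subtracts the first entry from the others. The given code may
already fill the output links of the CF. To make room for the shifts, we append
a number of idle blocks that does not depend on $T$.

\subsection{Negligible Cooperation} \label{subsec:negligible}

As observed in \cite{NEL}, Theorem \ref{thm:main} implies that
$\Cmax(\Cin^*,\Cout)$ contains $\Cavg(\mathbf{0},\mathbf{0})$ for arbitrarily small
$\Cout\in\mathbb{R}^2_{>0}$. At $\Cout=\mathbf{0}$ the CF has no effect, and Dueck's
channel \cite{Dueck} has
$\Cmax(\mathbf{0},\mathbf{0})\neq\Cavg(\mathbf{0},\mathbf{0})$. The next
proposition, proved in Subsection \ref{subsec:proofOne}, shows that the origin
is the only value of $\Cout$ at which the equality can fail.

\begin{prop} \label{prop:one}
Let the MAC and $\Cin^*$ be as in Theorem \ref{thm:main}. Then
$\Cmax(\Cin^*,\Cout)=\Cavg(\Cin^*,\Cout)$ for every
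$\Cout\in\mathbb{R}^2_{\geq 0}\setminus\{\mathbf{0}\}$.
\end{prop}

\subsection{Cooperation and Reliability} \label{subsec:rel}

If the CF sees only part of each message, it can still shift that part. This
gives the other theorem of \cite{NEL}, which we prove in Subsection
\ref{subsec:proofRel}.

\begin{thm}[Noorzad, Effros, and Langberg {\cite[Theorem 1]{NEL}}] \label{thm:rel}
Consider a memoryless MAC for which $\Cavg^J(\Cin,\Cout)$ is bounded, and let $R_i^*$ be
the largest value of $R_i$ in this region. Suppose $r_1,r_2\geq 0$,
$\tilde{J}\geq J+1$, and for both $i$,
\begin{equation*}
  \tilde{C}_\mathrm{in}^i>\min\{C_\mathrm{in}^i+r_i,R_i^*\},\qquad
  \tilde{C}_\mathrm{out}^i>C_\mathrm{out}^i.
\end{equation*}
Then $\Cavg^J(\Cin,\Cout)$ lies in the $\tilde{J}$-round $(r_1,r_2)$-error capacity
region for a $(\tilde{\mathbf{C}}_\mathrm{in},\tilde{\mathbf{C}}_\mathrm{out})$-CF.
The same holds with $\tilde{J}=1$ if $\tilde{C}_\mathrm{in}^i>R_i^*$ for both $i$,
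or if $\Cin=\mathbf{0}$.
\end{thm}

\section{Proofs} \label{sec:proofs}

\subsection{Theorem \ref{thm:main} (Equality of the capacity regions)} \label{subsec:proofMain}

Clearly $\Cmax\subseteq\Cavg$. Since $\Cmax$ is closed, it suffices to show that
it contains every pair $(R_1,R_2)$ that is achievable under average error with
some number $J$ of rounds. Take a sequence of $(n,M_1,M_2,J)$-codes achieving
this pair, with average errors $\epsilon_n\to 0$, and call them the \emph{base codes}.
For uniform messages, Fano's inequality and memorylessness
\cite[Section 7.9]{CoverThomas} give
\begin{equation} \label{eq:Fano}
  (1-\epsilon_n)\log M_1M_2\leq 1+I(X_1^n,X_2^n;Y^n)\leq 1+nI^*.
\end{equation}
Fix a positive integer $s$ with $sC_\mathrm{out}^i\geq C_\mathrm{in}^{*i}$ for both $i$.
Since $C_\mathrm{in}^{*i}>I^*$, for all large $n$ we have
\begin{equation} \label{eq:size}
  \log M_i\leq nC_\mathrm{in}^{*i}\leq snC_\mathrm{out}^i.
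\end{equation}
Now fix a positive integer $T$. For each large $N$, we build a one-round code of
blocklength $N$ from the base code of blocklength $n=\lfloor N/(T+1+s)\rfloor$.

\emph{Choice of shifts.} Identify the base message set of encoder $i$ with
$\Z_{M_i}$. Its new message is a string $w_i=(w_{i1},\dots,w_{iT})\in\Z_{M_i}^T$,
and we set $w_{i0}=0$. For each $t$, as $(a_1,a_2)$ runs over
$\Z_{M_1}\times\Z_{M_2}$, so does $(w_{1t}+a_1,w_{2t}+a_2)$. Hence
\begin{equation} \label{eq:identity}
  \frac{1}{M_1M_2}\sum_{a_1,a_2}\;\sum_{t=0}^T
  \lambda_n(w_{1t}+a_1,w_{2t}+a_2)=(T+1)\epsilon_n.
\end{equation}
Thus for \emph{every} $(w_1,w_2)$, we can fix a pair $(a_1,a_2)$ such that
\begin{equation} \label{eq:good}
  \sum_{t=0}^T\lambda_n(w_{1t}+a_1,w_{2t}+a_2)\leq (T+1)\epsilon_n.
\end{equation}
Write $m_{it}=w_{it}+a_i$ for $0\leq t\leq T$.

\emph{Cooperation.} Encoder $i$ sends $w_i$ to the CF. The CF returns $a_i$,
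together with the reply that encoder $i$ would get in the base code for each of
the $T+1$ pairs $(m_{1t},m_{2t})$. By (\ref{eq:size}), both transmissions fit on
their links:
\begin{align*}
  T\log M_i &\leq NC_\mathrm{in}^{*i},\\
  \log M_i+(T+1)nC_\mathrm{out}^i &\leq (s+T+1)nC_\mathrm{out}^i\leq NC_\mathrm{out}^i.
\end{align*}

\emph{Transmission and decoding.} Encoder $i$ now knows its base codeword for each
pair $(m_{1t},m_{2t})$. It transmits these $T+1$ codewords in order, and fills the
remaining channel uses with a fixed symbol. The decoder applies the base decoder
to each block $t$ to get $(\hat{m}_{1t},\hat{m}_{2t})$, and outputs
$\hat{w}_{it}=\hat{m}_{it}-\hat{m}_{i0}$ for $1\leq t\leq T$.

\emph{Error and rate.} Since $m_{i0}=a_i$, the output is correct whenever all
$T+1$ blocks are decoded correctly. The channel is memoryless, so block $t$ fails
with probability $\lambda_n(m_{1t},m_{2t})$. By the union bound and
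(\ref{eq:good}), the maximal error is at most $(T+1)\epsilon_n$, which tends to
zero as $N\to\infty$. Moreover,
\begin{equation*}
  \liminf_{N\to\infty}\frac{1}{N}\log M_i^T\geq\frac{T}{T+1+s}R_i.
\end{equation*}
Therefore $\frac{T}{T+1+s}(R_1,R_2)\in\Cmax(\Cin^*,\Cout)$ for every $T$. As $s$ does
not depend on $T$, letting $T\to\infty$ gives
$(R_1,R_2)\in\Cmax(\Cin^*,\Cout)$. \hfill$\blacksquare$

\emph{Remark.} Individual cost constraints, which \cite{NEL} also allows, are
preserved here and in the proofs below. Suppose each codeword of encoder $i$
must have cost at most $\Gamma_i$ per symbol. The new codewords obey this bound
if the filler is the cheapest symbol of some base codeword. By concavity of mutual
information, (\ref{eq:Fano}) remains true when the supremum defining $I^*$ is
restricted to inputs with expected costs at most $\Gamma_1$ and $\Gamma_2$.

\subsection{Proposition \ref{prop:one} (One output link suffices)} \label{subsec:proofOne}

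By symmetry, assume $C_\mathrm{out}^2>0$. From each base code, delete the
messages $m_1$ for which
\begin{equation*}
  \frac{1}{M_2}\sum_{m_2}\lambda_n(m_1,m_2)>2\epsilon_n.
\end{equation*}
By Markov's inequality at least half of the messages remain, so the asymptotic
rates are unchanged. Now follow Subsection \ref{subsec:proofMain} with $a_1=0$.
Averaging over $a_2$ alone gives (\ref{eq:good}) with $2\epsilon_n$ in place of
$\epsilon_n$. No shift is sent to encoder 1, so its link carries at most
$(T+1)nC_\mathrm{out}^1\leq NC_\mathrm{out}^1$ bits, and $s$ only has to satisfy
$sC_\mathrm{out}^2\geq C_\mathrm{in}^{*2}$. The rest of the proof is the same.
\hfill$\blacksquare$

\subsection{Theorem \ref{thm:rel} (Intermediate error criteria)} \label{subsec:proofRel}

Take $J$-round base codes for the $(\Cin,\Cout)$-CF that achieve $(R_1,R_2)$ with
average errors at most $\epsilon_n\to 0$. Deleting the messages of one encoder
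that have the largest conditional error probabilities does not increase the
average error. We may therefore assume $\log M_i\leq nR_i\leq nR_i^*$. Fix any
positive integer $T$ such that
$R_i^*\leq (T+1)(\tilde{C}_\mathrm{out}^i-C_\mathrm{out}^i)$ for both $i$. For
large $N$, let
\begin{equation*}
  n=\Big\lfloor\frac{N}{T+1}\Big\rfloor,\qquad
  A_i=\min\big\{\lceil 2^{Nr_i/T}\rceil,M_i\big\},\qquad
  B_i=\lfloor M_i/A_i\rfloor.
\end{equation*}
Deleting messages in the same way, keep $A_iB_i\geq M_i/2$ base messages of encoder
$i$ and label them by $\Z_{A_i}\times\Z_{B_i}$. Let $\bar{\lambda}(k_1,k_2)$ be the
mean of $\lambda_n$ over the message pairs with first coordinates $k_1$ and $k_2$.
The mean of $\bar{\lambda}$ is at most $\epsilon_n$.

\emph{Messages.} Choose any $\mathcal{W}_i\subseteq\Z_{A_i}^T$ of size
$K_i=\min\{\lfloor 2^{Nr_i}\rfloor,A_i^T\}$. The new message of encoder $i$ is
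$(w_i,\ell_i)\in\mathcal{W}_i\times\Z_{B_i}^{T+1}$, where
$\ell_i=(\ell_{i0},\dots,\ell_{iT})$, and we group the messages by $w_i$.
These groups have the number and size that (\ref{eq:groups}) requires at
blocklength $N$. Indeed, either $K_i=\lfloor 2^{Nr_i}\rfloor$, or else $A_i=M_i$
and $B_i=1$, so that the groups are singletons. Since
$A_i^T\leq 2^{T+1}\lfloor 2^{Nr_i}\rfloor$, the number of new messages satisfies
\begin{equation} \label{eq:count}
  2^{-(2T+1)}M_i^T\leq 2^{-(T+1)}(A_iB_i)^T\leq K_iB_i^{T+1}\leq M_i^{T+1}.
\end{equation}

\emph{Code.} Set $w_{i0}=0$. In the first round, encoder $i$ sends $w_i$, and the
CF returns $a_i\in\Z_{A_i}$. Averaging as in (\ref{eq:identity}), we choose
$(a_1,a_2)$ as a function of $(w_1,w_2)$ so that
\begin{equation} \label{eq:goodbar}
  \sum_{t=0}^T\bar{\lambda}(w_{1t}+a_1,w_{2t}+a_2)\leq (T+1)\epsilon_n.
\end{equation}
The next $J$ rounds run $T+1$ copies of the base protocol in parallel, with
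encoder $i$ using the message $(w_{it}+a_i,\ell_{it})$ in copy $t$. Any further
rounds are empty. The codewords are transmitted and padded as before. The decoder
recovers $w_i$ by subtraction and reads $\ell_i$ directly. The shifts do not
depend on $(\ell_1,\ell_2)$, so the union bound, averaged over $(\ell_1,\ell_2)$,
is the left side of (\ref{eq:goodbar}). Hence the $(r_1,r_2)$-error is at most
$(T+1)\epsilon_n$.

\emph{Links.} The numbers of bits that encoder $i$ receives and sends are at most
\begin{align*}
  \log A_i+(T+1)nC_\mathrm{out}^i &\leq nR_i^*+(T+1)nC_\mathrm{out}^i
  \leq N\tilde{C}_\mathrm{out}^i,\\
  \log K_i+(T+1)nC_\mathrm{in}^i &\leq N(r_i+C_\mathrm{in}^i),
\end{align*}
respectively. The second bound suffices if $\tilde{C}_\mathrm{in}^i>C_\mathrm{in}^i+r_i$.
If $\tilde{C}_\mathrm{in}^i>R_i^*$, encoder $i$ instead sends its whole
message in the first round. This takes at most $NR_i^*$ bits by (\ref{eq:count}),
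and the CF computes that encoder's later transmissions by itself. When both
encoders do this, the CF can send all of its replies in the first round. When
$\Cin=\mathbf{0}$, the base replies are constant, so again one round suffices.

By (\ref{eq:count}), the new codes achieve $\frac{T}{T+1}(R_1,R_2)$. Letting
$T\to\infty$ and taking closures completes the proof. \hfill$\blacksquare$

\section{Conclusion}

For a memoryless two-user MAC whose CF can learn both messages and has an output
link of positive capacity, the equality of the maximal- and average-error
capacity regions comes down to averaging over a cyclic shift, as in
(\ref{eq:identity}). Reusing one shift over many blocks replaces the permutation
lemma of \cite{NEL}, and a fixed number of idle blocks replaces the continuity
argument. The construction in \cite{NEL} does have one quantitative advantage: it
keeps the blocklength $n$ and adds only $O(\log n)$ bits to each output link.
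For fixed $T$, ours adds a number of bits that is linear in the blocklength, with
slope $O(1/T)$. This difference has no effect on the capacity regions.

\end{document}
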